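# The Price of Two Samples in Online Optimization with Sparse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study zeroth-order online convex optimization in $\mathbb R^d$ when every objective has $s$-sparse gradients. Compressive sensing gives $O(\sqrt T)$ regret from $O(s\log(d/s)+\log T)$ function samples per round. We determine how much of this advantage survives with two samples. For $T\ge s^3$, the minimax regret is
$$\sqrt T\cdot\min\{\sqrt d,\ s,\ \sqrt{s\log T}\},$$
up to a factor $\log(2s)$ in the first term and universal constants in the other two. Over long horizons, sparsity is therefore of almost no use unless $s\ll\sqrt d$. The lower bound holds for affine objectives, exact function values and arbitrary algorithms. A third sample removes the obstruction and gives regret $O(\sqrt{sT\log(2s)})$ in every dimension. If sample points have bounded precision, two samples incur regret of order at least $T^{3/4}$ in high dimension, even for $s=1$.

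## 1 Introduction

In zeroth-order online convex optimization (OCO), a controller learns about each objective only by evaluating it at a few points. Two evaluations per round is the standard budget, because it is the smallest that yields a directional derivative. Without further structure, the optimal two-sample regret is of order $\sqrt{dT}$, and a third sample changes only the constant (Duchi et al., 2015; Shamir, 2017). If the controller were told the support of each $s$-sparse gradient, it could replace $d$ by $s$. We ask what happens when the support is unknown and changes every round.

**Related Work on Sparse Gradient Estimation:** Carleton et al. (2025) introduced this setting. Their CONGO algorithms recover the whole gradient by compressive sensing and attain dimension-free $O(\sqrt T)$ regret with $O(s\log(d/s)+\log T)$ samples per round. For a fixed objective, sparse recovery was used by Wang et al. (2018), Cai et al. (2022) and Qiu and Tong (2024). None of these methods applies with two samples. The best previous two-sample lower bound that we know is of order $\sqrt{sT}$, obtained by placing the instance of Duchi et al. (2015) on $s$ coordinates. Appendix A discusses further work and the sources of our techniques.

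**Our Contributions:** One might expect that dividing CONGO's budget by about $s$ multiplies its regret by about $\sqrt s$. We show that this fails at two samples.

1. The two-sample minimax regret in high dimension is $\Theta(\sqrt{sT\min\{s,\log T\}})$. In every dimension we determine it to within a factor $\log(2s)$ (Theorem 2). The lower bound is the main result.
2. With three samples, the factor $\min\{s,\log T\}$ can be replaced by its logarithm (Theorem 3). For $d=s^2$ and long horizons, the regret falls from about $d^{1/2}\sqrt T$ to at most about $d^{1/4}\sqrt T$.
3. A two-sample algorithm whose sample points have $B$-bit fixed-point coordinates has regret $\Omega(\min\{\sqrt{dT/B},\,T^{3/4}B^{-1/4}\})$, already for $s=1$ (Theorem 4).

## 2 Problem formulation

*Protocol:* We use the model of Carleton et al. (2025) with a fixed sample budget $k$. In round $t$ the controller chooses $x_t\in\mathcal K$, and the adversary then chooses $f_t$. The controller pays $f_t(x_t)$ and observes the exact values of $f_t$ at $k$ points within distance $1$ of $x_t$. The points may be chosen adaptively and at random, and may lie outside $\mathcal K$. Nothing else is revealed, so observing $f_t(x_t)$ counts as a sample, as it does in CONGO.

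**Assumption 1 (Constraint set).** $\mathcal K$ is the Euclidean unit ball of $\mathbb R^d$.

**Assumption 2 (Objectives).** Each $f_t:\mathbb R^d\to\mathbb R$ is convex, $1$-Lipschitz and $L$-smooth. For $x\in\mathcal K$, the gradient $\nabla f_t(x)$ has at most $s$ nonzero entries, where $1\le s\le d$.

The radius and the Lipschitz constant are normalizations. None of our bounds depends on $L$.

*Performance metric:*

**Definition 1 (Minimax regret).**
$$R_k(d,s,T)=\inf_{\text{algorithms}}\ \sup_{\text{adversaries}}\ \mathbb E\Big[\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x)\Big].$$

Our upper bounds allow adaptive adversaries, and our lower bounds use oblivious ones. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$th basis vector.

## 3 Motivating example

Two samples provide one linear measurement $\langle a,g\rangle$ of the gradient $g$. Put the coordinates in random order and let the entries of $a$ decrease extremely fast along it. The order of magnitude of $\langle a,g\rangle$ then identifies the first nonzero coordinate of $g$, and the leading digits give its value.

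If $g$ has $n$ nonzero entries, each comes first with probability $1/n$. An unbiased estimate must compensate for this, but $n$ is unknown and chosen by the adversary. The only clue is the relative position $u\in[0,1]$ of the winning coordinate. A weight $w(u)$ removes the bias exactly when
$$\int_0^1w(u)(1-u)^{n-1}\,du=1\qquad(n=1,\dots,s).$$
Equivalently, $\int_0^1w(u)P(1-u)\,du=P(1)$ for all polynomials $P$ of degree below $s$. Some such polynomial has $P(1)=1$ and $\int_0^1P^2\lesssim s^{-2}$. By Cauchy–Schwarz, $\int_0^1 w^2\gtrsim s^2$. Not knowing the *size* of the support thus raises the variance from $s$ to $s^2$.

This calculation covers only one design and one kind of estimator. The main work of the paper is to turn the polynomial $P$ into an adversary that defeats every measurement vector and every algorithm.

## 4 Estimators and the hard instance

### 4.1 Two- and three-sample estimators

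Fix $\varepsilon\in(0,1/2]$ and a *profile*, meaning a $C^1$ function $\Phi:[0,\infty)\to[-1,1]$ with $\Phi(0)=1$ and bounded derivative. Each round has four steps.

**(i) Measurement vector.** Put $\tau_1=\varepsilon/d$ and $\tau_{\nu+1}=\tau_\nu^{3d+3}$. Draw $\nu$ uniformly from $\{1,\dots,\lceil s/\varepsilon\rceil\}$ and let $\tau=\tau_\nu$. Draw independent rate-one exponential clocks $E_1,\dots,E_d$. If $E_i$ is the $j$th smallest, set $a_i=\tau^{3j}$.

**(ii) Measurement.** With $\delta=\tau^{3d+3}/(1+L)$, compute $y=(f_t(x_t+\delta a)-f_t(x_t))/\delta$.

**(iii) Recovery.** Find the index $i$ with $\tau/2<|y/a_i|\le2$. There is at most one. The two-sample estimate is
$$\hat g_t=-\Phi'(E_i)\,(y/a_i)\,e_i .$$
With a third sample, repeat the measurement using the same $\tau$ and fresh clocks $E'$, and obtain an index $i'$. The estimate is then
$$\hat g_t=\frac{1-\Phi(E_i+E'_{i'})}{E_i+E'_{i'}}\,(y/a_i)\,e_i .$$
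If a required index does not exist, set $\hat g_t=0$.

**(iv) Update.** Starting from $x_1=0$, let $x_{t+1}$ be the projection of $x_t-\eta\hat g_t$ onto $\mathcal K$.

**Lemma 1.** Let
$$b=\max_{1\le n\le s}\Big|n\int_0^\infty\Phi(z)e^{-nz}dz\Big|,\qquad \sigma^2\ge\max\Big\{s,\int_0^\infty\Phi'(z)^2e^{-z}dz\Big\}.$$
As $\varepsilon\to0$, uniformly in $f_t$ and $x_t$, both estimates have bias of norm at most $b+o(1)$. The second moment $\mathbb E\|\hat g_t\|^2$ is at most $\sigma^2+o(1)$ with two samples, and at most $s(6+4\log(\sigma^2/s))+o(1)$ with three.

### 4.2 Construction of the hard instance

We specify a random gradient $g\in\mathbb R^D$ together with a vector $Z\in\mathbb R^D$. The adversary will hide a parameter $\theta$ by reweighting their law with the density $1+\langle\theta,Z\rangle$.

Let $s\ge s_0$, where $s_0$ is a sufficiently large universal constant. Take integers $1\le K\le s/100$ and $s\le D\le s^3$, and set
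$$n=\lfloor (s-1)/K\rfloor,\quad V=nK^2,\quad H=\sqrt V,\quad h=4\log D,\quad \ell=\lceil6H+3h\rceil .$$
These parameters satisfy
$$\tfrac12 sK\le V\le sK,\quad K\le H\le \tfrac{s}{10},\quad \ell\le s,\quad 2^\ell\ge e^{4H+2h},\quad se^{-h}\le\tfrac18. \tag{1}$$
With $\mathcal T_K$ the Chebyshev polynomial of degree $K$, define
$$Q(v)=\frac{1-\mathcal T_K(v)}{K^2(1-v)},\qquad P(x)=x^nQ(x^n)=\sum_{N=1}^{s-1}\alpha_Nx^N,\qquad M=\sum_N|\alpha_N| .$$

Take the following independent random variables:

- indices $I,J_1,J_2,\dots$, uniform on $\{1,\dots,D\}$;
- $X$, uniform on $[-1/8,1/8]$, and $U_k$, uniform on $[-1,1]$;
- $\zeta_k$, with density $1-|x|$ on $[-1,1]$;
- depths $\Delta_k$, with density $2x/H^2$ on $[0,H]$.

Choose one of three components, each with probability $1/3$.

**(a) Spike.** Let $g=Xe_I$ and $Z=0$.

**(b) Staircase.** Draw $\lambda$ uniformly from $[0,1/h]$, and then independent Bernoulli$(\lambda)$ variables $\xi_k$. Let
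$$g=\sum_{k=1}^{\ell}\xi_k2^{-k}U_ke_{J_k},\qquad Z=0.$$

**(c) Spike with decoys.** Draw $N$ with probability $|\alpha_N|/M$. Let
$$g=Xe_I+\sum_{k=1}^Ne^{-h-\Delta_k}\zeta_ke_{J_k},\qquad Z=M\operatorname{sgn}(\alpha_N)\operatorname{sgn}(X)\,e_I .$$

By (1), $g$ is always $s$-sparse and $\|g\|\le1$. Both vectors are centered. Since $P(1)=1$ and $\mathbb E|X|=1/16$,
$$\mathbb E[gZ^\top]=\frac1{48D}\,\mathrm{Id}. \tag{2}$$

**Remark 1.** Only component (c) depends on $\theta$. The direction in which $\theta$ biases the spike depends on the number of tiny decoys. These biases largely cancel once a single decoy has probability above $1/V$ of overshadowing the spike in the measurement. Component (b) supplies uninformative outcomes at the scales where the cancellation is imperfect.

## 5 Theoretical results

We begin with a general reduction from regret to the information in one measurement. We then bound that information for our instance and state the resulting rates. The proofs are in Appendix B. For a pair $(g,Z)$ and $a\in\mathbb R^D$, write
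$$\mathcal I(a)=\mathbb E\,\big\|\mathbb E[Z\mid\langle a,g\rangle]\big\|^2 .$$

**Theorem 1.** Let $g,Z$ be centered random vectors in $\mathbb R^D$, where $D\le d$. Suppose that $g$ is $s$-sparse, $\|g\|\le1$, $\|Z\|_1\le M$, and $\mathbb E[gZ^\top]=(\kappa/D)\mathrm{Id}$ with $\kappa>0$. Consider a two-sample algorithm for which the difference $a$ of the two sample points, restricted to the first $D$ coordinates, always satisfies $\mathcal I(a)\le\bar{\mathcal I}$. If $T\ge DM^2/\bar{\mathcal I}$, then its worst-case expected regret on affine objectives is at least
$$\frac\kappa{12}\sqrt{T/\bar{\mathcal I}} .$$

The next lemma is the key estimate. Its bound does not involve $M$, which may be exponentially large in $K$.

**Lemma 2.** The instance of Section 4.2 has $M\le4^K$, and for every $a\in\mathbb R^D$,
$$\mathcal I(a)\lesssim\frac1{sK}+\frac{\log^2s}{D}.$$

**Theorem 2 (Two samples).** For all $1\le s\le d$ and $T\ge\max\{2,s^3\}$,
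$$\sqrt T\min\Big\{\frac{\sqrt d}{\log(2s)},\,s,\,\sqrt{s\log T}\Big\}\ \lesssim\ R_2(d,s,T)\ \lesssim\ \sqrt T\min\Big\{\sqrt d,\,s,\,\sqrt{s\log T}\Big\}.$$
The upper bound holds for every $T\ge2$.

The two sides agree up to constants whenever $d\ge s\min\{s,\log T\}\log^2(2s)$. In particular, no two-sample algorithm has regret $O(\sqrt{sT})$, even at horizons polynomial in $s$.

**Theorem 3 (Three samples).** For all $1\le s\le d$ and $T\ge2$,
$$R_3(d,s,T)\lesssim\sqrt{sT\log\big(2+\min\{s,\log T\}\big)} .$$

For large $d$ and $T$, the third sample therefore reduces regret by a factor of order at least $\sqrt{s/\log(2s)}$.

Our estimators use perturbations whose entries differ enormously in size. With two samples, a large range cannot be avoided. Say that an algorithm has *range* $B\ge1$ if the nonzero coordinates of the difference of its two sample points always have magnitudes within a factor $2^B$ of one another. Sample points with $B$-bit fixed-point coordinates have range $O(B)$.

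**Theorem 4 (Bounded precision).** Even for $s=1$ and exact function values, every two-sample algorithm of range $B$ has worst-case expected regret
$$\gtrsim\min\{\sqrt{dT/B},\ T^{3/4}B^{-1/4}\}.$$

So for $s=1$, two-sample regret $O(\sqrt T)$ requires $B\gtrsim\min\{d,T\}$. Three samples need only logarithmic range: it is standard that measurements along $(1,\dots,1)$ and $(1,2,\dots,d)$ determine a $1$-sparse vector (see Qiu and Tong, 2024, Section 3.1).

## 6 Conclusion and limitations

The benefit of sparsity does not scale down smoothly to the smallest sample budget. With two samples and a long horizon, the effective dimension is $\min\{d,s^2\}$ up to logarithms. With three samples it is $O(s\log(2s))$.

**Limitations:** Theorem 2 leaves a factor $\log(2s)$ in the low-dimensional regime, and its lower bound assumes $T\ge s^3$. The full rate $s\sqrt T$ appears only when $\log T\gtrsim s$, which the upper bound shows to be unavoidable. We do not prove that Theorem 3 is tight. The constants are not optimized, and the estimators are meant to certify the lower bound, not for use with noisy evaluations.

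## A Related works

***Limited feedback:*** Multi-point feedback in OCO goes back to Agarwal et al. (2010). Bubeck et al. (2018) exploit sparse losses in multi-armed bandits. Dimension-dependent lower bounds for sparse stochastic linear bandits (see Abbasi-Yadkori et al., 2012) rely on additive observation noise, which is absent here. The exact-value lower bounds of Kerger (2026) and Zhang et al. (2026) concern a single objective without sparsity.

***Few measurements per signal:*** Ramesh et al. (2021) find a change from linear to quadratic dependence on sparsity when each signal receives few measurements. They study recovery of a common support under a Gaussian design, whereas our algorithm may choose any design.

***Techniques:*** Sampling and estimating set sizes through minimum exponential ranks is due to Cohen (1997). Extremal polynomials give matching upper and lower bounds in support-size estimation (Wu and Yang, 2019) and population recovery (Polyanskiy et al., 2017), and our use of $P$ follows that idea. Theorem 1 is a van Trees-type argument (Gill and Levit, 1995). It works through the trace of the Fisher information, as in Barnes et al. (2020). The new ingredients are the instance of Section 4.2 and the uniform bound of Lemma 2.

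## B Proofs

### B.1 Proof of Lemma 1

Let $g=\nabla f_t(x_t)$. The intervals $(\tau_{\nu+1},\tau_\nu]$ are disjoint, so with probability at least $1-\varepsilon$ the chosen one contains no $|g_j|$. Both estimates always have norm at most $2\sup|\Phi'|$, so the complementary event contributes $o(1)$. Condition on a good $\nu$ and let $S=\{j:|g_j|>\tau\}$. Then $\|g-g_S\|\le\varepsilon$.

For any $i$, the finite-difference error and each term $|a_jg_j|$ with $j\notin S$ are at most $\tau^{3d+3}\le\tau^3a_i$. Note also that $(d+1)\tau^3\le\tau^2\le\tau/2$. If $S$ is empty, recovery therefore returns no index.

Otherwise, let $i$ have the smallest clock in $S$. The other members of $S$ also satisfy $|a_jg_j|\le\tau^3a_i$, so $|y/a_i-g_i|\le\tau^2$. Recovery returns $i$, and we may replace $y/a_i$ by $g_i$ at a cost of $o(1)$.

Put $n=|S|$. The winner $i$ is uniform on $S$ and independent of $E_i$, which has density $ne^{-nz}$. The sum $E_i+E'_{i'}$ has density $n^2ze^{-nz}$. The means of the two estimates are thus
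$$-g_S\int_0^\infty\Phi'e^{-nz}dz\qquad\text{and}\qquad g_S\,n\int_0^\infty(1-\Phi)e^{-nz}dz .$$
Both equal $g_S(1-n\int_0^\infty\Phi e^{-nz}dz)$, which gives the bias bound.

The two-sample second moment is $\|g_S\|^2\int_0^\infty\Phi'^2e^{-nz}dz\le\sigma^2$. The three-sample second moment is at most
$$n\int_0^\infty(1-\Phi(z))^2e^{-nz}\frac{dz}z .$$
For $z\le1$, Cauchy–Schwarz gives $(1-\Phi(z))^2\le\sigma^2(e^z-1)\le2\sigma^2z$. Use this for $z\le\sigma^{-2}$, and use $(1-\Phi)^2\le4$ elsewhere. The result is at most $n(6+4\log(\sigma^2/n))$, which is increasing in $n\le s$. ∎

### B.2 Proof of Theorem 1

Let $\epsilon=\sqrt{D/(8T\bar{\mathcal I})}$, so that $\epsilon\le1/(2M)$. Draw $\theta$ uniformly from $[-\epsilon,\epsilon]^D$. Let $\mathbb P_\theta$ have density $1+\langle\theta,Z\rangle\in[1/2,3/2]$ relative to the given law $\mathbb P_0$. Then $\mathbb E_\theta g=\kappa\theta/D$. The adversary plays
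$$f_t(x)=c_t-\langle g_t,x\rangle,$$
where the $g_t$ are drawn independently under $\mathbb P_\theta$ and the $c_t$ are independent and uniform on $[-\Gamma,\Gamma]$.

*Reduction to one measurement.* Sample points have norm at most $2$. Given $\theta$, $g_t$ and the past, the first value of the round is therefore within total variation $1/\Gamma$ of the uniform law on $[-\Gamma,\Gamma]$. The regret is at most $2T$ in absolute value. Letting $\Gamma\to\infty$, we may thus treat the first values as part of the algorithm's own randomness.

The second value then reveals only $Y_t=\langle a_t,g_t\rangle$. Fix the algorithm's randomness, so that $x_t$ and $a_t$ are functions of $Y_1,\dots,Y_{t-1}$.

*The score.* Let $F_t$ be $\mathbb E_0[Z\mid\langle a,g\rangle=y]$ evaluated at $(a,y)=(a_t,Y_t)$. The likelihood of $(Y_1,\dots,Y_T)$ relative to $\theta=0$ is $\prod_t(1+\langle\theta,F_t\rangle)$. Its logarithmic gradient is
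$$S=\sum_{t=1}^T\frac{F_t}{1+\langle\theta,F_t\rangle}.$$
Under $\mathbb P_\theta$ and given the past, the $t$th term has mean $\mathbb E_0Z=0$ and second moment at most $2\mathcal I(a_t)$. Hence $\mathbb E_\theta\|S\|^2\le2T\bar{\mathcal I}$.

*The regret.* We have $\partial_{\theta_i}\mathbb E_\theta x_{t,i}=\mathbb E_\theta[x_{t,i}S_i]$. Integrating by parts in each $\theta_i$ gives
$$\mathbb E\langle\theta,x_t\rangle=\mathbb E\sum_{i\le D}\frac{\epsilon^2-\theta_i^2}2\,x_{t,i}S_i\le\frac{\epsilon^2}2\sqrt{2T\bar{\mathcal I}}=\frac{\epsilon\sqrt D}4 .$$
On the other hand, $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt D=\epsilon\sqrt D/2$. The expected regret against $\theta/\|\theta\|$ is therefore at least
$$T\cdot\frac\kappa D\cdot\frac{\epsilon\sqrt D}4=\frac\kappa{8\sqrt2}\sqrt{T/\bar{\mathcal I}} .$$
Since $8\sqrt2<12$, a finite $\Gamma$ suffices. ∎

### B.3 Proof of Lemma 2

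#### B.3.1 An auxiliary lemma

**Lemma 3.** We have $M\le4^K$, and for $u\in[0,1]$,
$$|P(1-u)|\lesssim\frac1{1+Vu},\qquad|P'(1-u)|\lesssim\frac V{1+Vu}.$$

*Proof.* By the Chebyshev recurrence, the absolute values of the coefficients of $\mathcal T_K$ sum to at most $3^K$. The $K$ coefficients of $Q$ are partial sums of those of $(1-\mathcal T_K)/K^2$. Hence $M\le(1+3^K)/K\le4^K$.

Markov's polynomial inequality states that a polynomial of degree at most $K$, bounded by $1$ on $[-1,1]$, has derivative bounded by $K^2$ there. It gives in turn $|\mathcal T_K'|\le K^2$, $|Q|\le1$ and $|Q'|\le K^2$ on $[-1,1]$. We also have $|Q|\le2/(K^2(1-v))$. The identity $(1-v)Q'=Q-\mathcal T_K'/K^2$ gives $|Q'|\le2/(1-v)$.

Put $x=1-u$ and $v=x^n$, so that $1-v\ge nux^{n-1}$. Since $P'(x)=nx^{n-1}(Q(v)+vQ'(v))$, we obtain
$$|P(x)|\le\min\{1,2/(Vu)\},\qquad|P'(x)|\le\min\{2V,3/u\}.\qquad∎$$

#### B.3.2 Setup

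Changing the sign of one coordinate of both $g$ and $Z$ preserves their joint law, and so does permuting coordinates. We may therefore assume $a_1\ge\dots\ge a_D\ge0$. Let $Y=\langle a,g\rangle$. Its law consists of a possible atom at $0$ and a density $p$.

Let $\psi(t)=2(1-\cos t)/t^2\in[0,1]$ be the characteristic function of $\zeta_1$. Define the even functions
$$u(\omega)=1-\mathbb E\,\psi(a_{J_1}e^{-h-\Delta_1}\omega),\qquad m(\omega)=P(1-u(\omega)),\qquad\Xi(\omega)=1+Vu(\omega).$$
Let $\chi(x)=4\operatorname{sgn}(x)\mathbf 1\{|x|\le1/8\}$, with Fourier transform $\hat\chi$. Summing over $N$ in component (c) gives
$$\mathbb E[Z_ie^{\mathrm i\omega Y}]=\frac1{3D}\,\hat\chi(a_i\omega)\,m(\omega).$$

If $a_i=0$, this vanishes and $\mathbb E[Z_i\mid Y]=0$. From now on, $i$ ranges over the indices with $a_i>0$. For these, the signed measure $\mathbb E[Z_i\mathbf 1\{Y\in\cdot\}]$ has a compactly supported density $\rho_i/(3D)$, where $\hat\rho_i(\omega)=\hat\chi(a_i\omega)m(\omega)$. The atom at $0$ thus carries no information, and
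$$\mathcal I(a)=\frac1{9D^2}\sum_i\int\frac{\rho_i^2}{p},\tag{3}$$
with the convention $0/0=0$. Write
$$m_i=m(1/a_i),\qquad\Xi_i=\Xi(1/a_i),\qquad\chi_i(y)=\chi(y/a_i)/a_i,\qquad\rho_i=m_i\chi_i+r_i .$$

#### B.3.3 Bounding the information

**Step 1: $m$ varies slowly in $\log\omega$.** For $\omega>0$,
$$u(\omega)=\frac1D\sum_{j:a_j>0}G(\log(a_j\omega)-h),\qquad G(x)=\mathbb E[1-\psi(e^{x-\Delta_1})].$$
For $t>0$ we have $1-\psi(t)\asymp\min\{1,t^2\}$ and $|t\psi'(t)|\lesssim\min\{t^2,1/t\}$. The first of these gives
$$G(x)\gtrsim\mathbb P(\Delta_1\le x)=\min\{x_+,H\}^2/H^2.\tag{4}$$
Integrating both estimates against the density of $\Delta_1$ gives the following bounds.

- For $x\le1$: $G\gtrsim e^{2x}/H^2$ and $|G'|\lesssim e^{2x}/H^2$.
- For $1\le x\le H$: $G\gtrsim x^2/H^2$ and $|G'|\lesssim x/H^2$.
- For $x\ge H$: $G\gtrsim1$ and $|G'|\lesssim e^{H-x}/H$.

In each case $G'(x)^2\lesssim V^{-1}G(x)e^{-2\operatorname{dist}(x,[0,H])}$. By Cauchy–Schwarz,
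$$(\omega u'(\omega))^2\lesssim\frac{u(\omega)\gamma(\omega)}V,\qquad\gamma(\omega):=\frac1D\sum_{j:a_j>0}e^{-2\operatorname{dist}(\log(a_j\omega),\,[h,h+H])}\le1 .$$
It follows that $\sqrt\Xi$ is $O(1)$-Lipschitz as a function of $\log\omega$. Together with Lemma 3, this yields
$$|m|\lesssim\frac1\Xi,\qquad(\omega m')^2\lesssim\frac\gamma\Xi,\qquad\Xi_i\lesssim(1+|z|)^2\,\Xi(e^z/a_i)\quad(z\in\mathbb R).\tag{5}$$

**Step 2: a lower bound on $p$.** For $t>0$ let
$$q(t)=\frac{\#\{j:4t\le a_j<2^{\ell+2}t\}}D,\qquad W(t)=h+\frac1D\sum_j\sum_{k=1}^\ell\min\{1,2^{-k}a_j/t\}.$$
In component (b), put $A_k=\xi_k2^{-k}a_{J_k}$, so that $Y=\sum_kA_kU_k$. Consider the disjoint events
$$\mathcal E_k=\Big\{A_k\in[2t,4t),\ \sum_{k'\ne k}A_{k'}\le t\Big\}.$$
On $\mathcal E_k$, given everything except $U_k$, the density of $Y$ is at least $1/(8t)$ throughout $[-t,t]$.

Given $\lambda$, the $A_k$ are independent, and $\sum_k\mathbb P(A_k\in[2t,4t))=\lambda q(t)$. Moreover,
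$$\mathbb P\Big(\sum_{k'\ne k}A_{k'}>t\Big)\le\sum_{k'}\mathbb E\min\{1,A_{k'}/t\}\le\lambda W(t).$$
So $\sum_k\mathbb P(\mathcal E_k)\ge\lambda q(t)/2$ whenever $\lambda\le1/(2W(t))$. The density of $\lambda$ on this range is $h$. Integrating gives $p(y)\gtrsim hq(t)/(tW(t)^2)$ for $|y|\le t$.

To bound $W$, take $t=a_i/4$ and put $x_j=\log(a_j/a_i)-h$. The inner sum in $W(t)$ is
$$\lesssim\min\{\ell,\,h+(x_j)_+\}\lesssim h+\min\{(x_j)_+,H\}.$$
By Cauchy–Schwarz and (4), $W(a_i/4)\lesssim h+H\sqrt{u(1/a_i)}\lesssim h\sqrt{\Xi_i}$. Since $W$ is nonincreasing,
$$p(y)\gtrsim\frac{q(t)}{h\,t\,\Xi_i}\qquad\text{whenever }t\ge\max\{|y|,a_i/4\}.\tag{6}$$

**Step 3: uncovered outcomes are negligible.** Let $\mathcal N=\{y\ne0:q(|y|)=0\}$. In component (c), let $A=\max\{a_I,a_{J_1},\dots,a_{J_N}\}$. By (1), $|Y|\le A/4$. Therefore $Y\in\mathcal N$ forces $0<|Y|\le2^{-\ell-2}A$.

Condition on $N$, the indices and the depths. If $A>0$, the summand of $Y$ whose index attains $A$ has density at most $4e^{h+H}/A$, and hence so does $Y$. Thus $Y\in\mathcal N$ has probability $\lesssim e^{h+H}2^{-\ell}$ in this component. By Jensen's inequality, Lemma 3 and (1), the contribution of $\mathcal N$ to (3) is at most
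$$\mathbb E\big[\|Z\|^2\mathbf 1\{Y\in\mathcal N\}\big]\lesssim16^Ke^{h+H}2^{-\ell}\le e^{-h}\le1/D.\tag{7}$$

**Step 4: the main terms.** The function $\chi_i$ is supported on $|y|\le a_i/8$, and $\int\chi_i^2=4/a_i$. For each $i$, one of two cases occurs.

*At least $i/2$ indices $j\le i$ have $a_j<2^\ell a_i$.* Then $q(a_i/4)\ge i/(2D)$. By (5) and (6),
$$m_i^2\int\chi_i^2/p\lesssim hD/i.$$

*At least $i/2$ indices have $a_j\ge2^\ell a_i$.* Since $2^\ell\ge e^{h+H}$, (4) gives $u(1/a_i)\gtrsim i/D$. Component (a) gives $p\ge4/(3Da_i)$ on the support of $\chi_i$. By (5),
$$m_i^2\int\chi_i^2/p\lesssim D(1+Vi/D)^{-2}.$$

Summing both bounds over $i$,
$$\sum_im_i^2\int\frac{\chi_i^2}p\lesssim h^2D+\frac{D^2}V.\tag{8}$$

**Step 5: the remainders.** Define
$$\beta_i=\frac{1+\#\{j:e^{h/2}\le a_j/a_i\le e^{3h/2+H}\}}D\le2,$$
and write $\omega=e^z/a_i$. For an index $j$ not counted in $\beta_i$, the distance appearing in $\gamma(\omega)$ is at least $h/2-|z|$. Since $e^{-2x}\le e^{-x/2}$ for $x\ge0$ and $e^{-h/4}=1/D$, we obtain $\gamma(\omega)\le\beta_ie^{|z|/2}$. Then (5) gives
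$$(\omega m'(\omega))^2\lesssim\frac{\beta_i}{\Xi_i}(1+|z|)^2e^{|z|/2}\lesssim\frac{\beta_i}{\Xi_i}e^{2|z|/3}.$$
Integrating $\omega m'(\omega)$ in $z$ shows that $(m(\omega)-m_i)^2$ obeys the same final bound.

The Fourier transform of $x\mapsto a_ir_i(a_ix)$ is $F(v)=\hat\chi(v)(m(v/a_i)-m_i)$. With $\omega=v/a_i$,
$$F'(v)=\hat\chi'(v)\,(m(\omega)-m_i)+\frac{\hat\chi(v)}v\,\omega m'(\omega).$$
The functions $\chi$ and $x\chi(x)$ have compact support and bounded variation, and $\hat\chi(0)=0$. Hence $|\hat\chi(v)|$, $|\hat\chi'(v)|$ and $|\hat\chi(v)/v|$ are all $\lesssim1/(1+|v|)$. Since $\int_0^\infty(1+v)^{-2}\max\{v,1/v\}^{2/3}dv$ is finite, Plancherel's theorem gives
$$a_i\int\Big(1+\frac{y^2}{a_i^2}\Big)r_i(y)^2dy=\frac1{2\pi}\int\big(|F|^2+|F'|^2\big)\lesssim\frac{\beta_i}{\Xi_i}.\tag{9}$$

Now take $y\notin\mathcal N$ and $t=\max\{|y|,a_i/4\}$. Then $q(t)\ge1/D$, either because $y\notin\mathcal N$ or because $q(a_i/4)$ counts $i$ itself. There are again two cases.

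- If $4t\le e^{h/2}a_i$, every $j$ counted in $\beta_i$ satisfies $4t\le a_j<2^\ell a_i\le2^{\ell+2}t$. Hence $q(t)\ge\beta_i/2$.
- Otherwise $t/a_i>D^2/4$, so $1/q(t)\le D\lesssim t/(a_i\beta_i)$.

In both cases, (6) implies
$$\frac1{p(y)}\lesssim\frac{h\,\Xi_i}{\beta_i}\,a_i\Big(1+\frac{y^2}{a_i^2}\Big).$$
Combining this with (9) gives $\int_{\mathbb R\setminus\mathcal N}r_i^2/p\lesssim h$.

Finally, use $\rho_i^2\le2m_i^2\chi_i^2+2r_i^2$ in (3) outside $\mathcal N$. With (7) and (8), this gives $\mathcal I(a)\lesssim1/V+h^2/D$. The lemma follows because $V\ge sK/2$ and $h\le12\log s$. ∎

### B.4 Proofs of Theorems 2 and 3

**Lower bound.** Suppose first that $s<s_0$. Apply Theorem 1 with $D=1$, $g=Z$ a random sign, and $M=\kappa=\bar{\mathcal I}=1$. The resulting bound $\sqrt T/12$ suffices.

For $s\ge s_0$, take the instance of Section 4.2 with
$$K=\lfloor\min\{s,\log T\}/100\rfloor,\qquad D=\min\{d,\lceil sK\log^2s\rceil\}.$$
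For large $s_0$ we have $K\ge1$ and $s\le D\le s^3$. By Lemma 2 we may use $\bar{\mathcal I}=C\big(1/(sK)+\log^2s/D\big)$ for a universal $C\ge1$. The horizon condition of Theorem 1 holds, because
$$DM^2/\bar{\mathcal I}\le(2s^2\log^2s)\,K^216^K\le s^{5/2}e^{5K}\le T^{5/6}\,T^{1/20}\le T.$$
By (2) and Theorem 1,
$$R_2\gtrsim\sqrt{T/\bar{\mathcal I}}\gtrsim\sqrt{T\min\{sK,\ d/\log^2s\}} .$$
Since $K\asymp\min\{s,\log T\}$, this is the claimed bound.

**Upper bounds.** Suppose that, given the past and $f_t$, the estimate $\hat g_t$ has mean $\bar g_t$ within $b'$ of $\nabla f_t(x_t)$ and second moment at most $v$. By convexity and the usual telescoping inequality for projected gradient descent, the regret is at most
$$2b'T+\frac1{2\eta}+\frac\eta2\sum_t\|\hat g_t\|^2+\sum_t\langle\bar g_t-\hat g_t,x_t\rangle+\Big\|\sum_t(\bar g_t-\hat g_t)\Big\| .$$
The vectors $\bar g_t-\hat g_t$ are martingale differences. With $\eta=1/\sqrt{vT}$, the expected regret is therefore at most $2\sqrt{vT}+2b'T$.

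A finite difference along a uniformly random coordinate, multiplied by $d$, has $b'\to0$ and $v\le d+o(1)$ as its step tends to zero. This gives the known bound $O(\sqrt{dT})$. For the other bounds we use two profiles. The properties of orthogonal polynomials quoted below are classical (Szegő, 1975).

*Legendre profile.* The Legendre polynomial $\mathcal P_s$ satisfies $\mathcal P_s(1)=1$ and $\int_{-1}^1\mathcal P_s'^2=s(s+1)$. On $[-1,1]$ it is bounded by $1$ and orthogonal to all polynomials of lower degree. Take $\Phi(z)=\mathcal P_s(2e^{-z}-1)$. Substituting $x=e^{-z}$ shows that Lemma 1 applies with $b=0$ and $\sigma^2=2s(s+1)$.

*Laguerre profile.* The Laguerre polynomials $\mathcal L_j$ are orthonormal for the weight $e^{-x}$ on $[0,\infty)$. They satisfy
$$\mathcal L_j(0)=1,\quad|\mathcal L_j(x)|\le e^{x/2},\quad\mathcal L_j'=-\sum_{i<j}\mathcal L_i,\quad\int_0^\infty\mathcal L_j(x)e^{-wx}dx=\frac{(w-1)^j}{w^{j+1}} .$$
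Take $J=\lceil\log_2T\rceil$ and $\Phi(z)=e^{-sz}\mathcal L_{J-1}(sz)$. For $n\le s$,
$$n\int_0^\infty\Phi e^{-nz}dz=\Big(\frac n{n+s}\Big)^J\le\frac1T .$$
Also $-\Phi'(z)=se^{-sz}\sum_{j<J}\mathcal L_j(sz)$, so orthonormality gives $\int_0^\infty\Phi'^2e^{-z}dz\le sJ$. Lemma 1 applies with $b\le1/T$ and $\sigma^2=sJ$.

Choose the profile with the smaller $\sigma^2$, so that $\sigma^2\lesssim s\min\{s,\log T\}$. Choose $\varepsilon$ so small that the $o(1)$ terms in Lemma 1 are below $1/T$. The two second-moment bounds of that lemma now give the upper bound of Theorem 2 and Theorem 3, respectively. ∎

### B.5 Proof of Theorem 4

Let $D=\min\{d,\lfloor\sqrt{BT}\rfloor\}$. Take independently a uniform index $I\le D$, a random sign $\xi$, and $U$ uniform on $[0,1]$. Set $g=\xi2^{-U}e_I$ and $Z=\xi e_I$. Then $M=1$ and $\kappa=\mathbb E2^{-U}\ge1/2$.

Fix $a$ of range $B$ and let $Y=\langle a,g\rangle$. On the event $Y=0$, the conditional mean of $Z$ is zero. For $z\in\mathbb R$, let
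$$C(z)=\{i:z\le\log_2|a_i|\le z+1\}.$$
On $Y\ne0$, the variable $\log_2|Y|$ has density $|C(z)|/D$. Given $Y$ with $\log_2|Y|=z$, the index $I$ is uniform on $C(z)$ and determines $\xi$. Hence $\|\mathbb E[Z\mid Y]\|^2=1/|C(z)|$, and
$$\mathcal I(a)=\frac1D\operatorname{Leb}\{z:C(z)\ne\emptyset\}\le\frac{B+1}D\le\frac{2B}D .$$
Since $D^2/(2B)\le T$, Theorem 1 applies with $\bar{\mathcal I}=2B/D$. It gives regret at least $\frac1{24}\sqrt{TD/(2B)}$, which is the claimed bound. ∎
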